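# When Must Stimulus and Response Information Share a Path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the computational systems of Venkatesh, Dutta and Grover, one can trace the flow of information about a stimulus $S$ or about a response $R$. We ask whether some path from input to output must carry both flows. Dependence between $S$ and $R$ guarantees a path for each, but not a shared one. We prove that a system running for $T$ steps has a shared path whenever the maximal correlation $\rho$ of $S$ and $R$ exceeds $(T-1)/(T+1)$, and that this threshold is sharp. In a balanced two-choice task, it corresponds to an error rate of $1/(T+1)$. We then estimate, for every finite joint distribution, how many steps a system needs to keep the two flows apart. No number of steps suffices if the confusion matrix has a zero entry. Otherwise the answer is $1/(1-\rho)$, up to a factor polylogarithmic in the smallest entry.

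## 1 Introduction

### 1.1 Motivation

Suppose an animal is shown one of two images and reports which one it saw. An experimenter can analyze the recorded activity twice, once for information about the image and once for information about the report. If the animal performs above chance, one expects the two analyses to have a pathway in common, along which perception becomes choice.

Venkatesh, Dutta and Grover [1] give a setting in which this expectation can be examined. They define information flow about a message, and prove that an output depending on an input message is joined to the input by an unbroken path of such flow. They also consider messages defined at the output, and observe that dependent messages can have overlapping flows. They do not ask when overlap along an entire path is forced.

### 1.2 Our Goal and Approach

Call a path *shared* if each of its edges carries information flow about both the stimulus and the response. We want to know when behavior alone, meaning the joint law of $(S,R)$, forces a shared path. We show the following.

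1. Dependence always gives a stimulus path and a response path (Proposition 1). It need not give a shared path, even in a three-node linear system.
2. A shared path is forced by maximal correlation above $(T-1)/(T+1)$, or by a sufficiently rare stimulus–response combination (Theorem 2). The first threshold is exact, and so is the exponent in the second.
3. Let $\tau$ be the least number of steps in which a given behavior can be produced without a shared path. For a finite confusion matrix with smallest entry $p$, we have $\tau=\infty$ if $p=0$, and otherwise
$$\frac{1+\rho}{1-\rho}\le\tau\le c_0\,\frac{\ln^6(1/p)}{1-\rho}$$
for an absolute constant $c_0$ (Theorem 5).

The lower bounds track the estimates of $S$ and $R$ available on the output side of a cut. A transmission that lacks either flow cannot change the covariance of these estimates. That covariance can grow only when information is discarded, and then only by a limited amount per step.

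### 1.3 Related Work

The closest result is the single-message path theorem [1, Theorem 7], whose cut-based strategy we adopt. Later work examines other definitions of flow [2], and compares the flows of two messages empirically in trained networks [3]. The idea that a neural code should be informative about both stimulus and choice is due to Panzeri et al. [4]. It has been developed into measures for one population [5] and for transfer between two populations [6, 7]. To our knowledge, none of these works gives a condition for a path carrying two flows.

Several of our tools have precedents. The conservation law in Lemma 3 is a basic feature of the bimartingales of Aumann and Hart [8]. Maximal correlation as a measure of closeness to having common information goes back to Witsenhausen [9]. Theorem 2(b) has the form of a reverse hypercontractive bound [10]. Appendix B draws on the relation between mixing and weighted path systems [11, 12], and on the use of entropy increments to control a random walk [13].

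Our $\tau$ resembles Romashchenko's order of conditional independence. That order is finite for every matrix without a block decomposition [14], whereas a single zero makes $\tau$ infinite.

### 1.4 Outline of the Paper

Section 2 recalls the model. Section 3 states the expected property and refutes it. Section 4 gives conditions under which it holds, and Section 5 shows that these conditions are close to complete. Section 6 discusses limitations. Two lemmas and one example are deferred to the appendices.

## 2 The Computational System

All random variables take values in standard Borel spaces, and information is measured in nats.

**Definition 1 (Computational system, after [1]).** A *$T$-step system* has finite node sets $\mathcal V_0,\dots,\mathcal V_T$, which are copies of one another. Its edge set $\mathcal E$ is the union of the sets $\mathcal E_t=\mathcal V_t\times\mathcal V_{t+1}$ for $0\le t<T$. Each edge $E$ carries a transmission $X(E)$, and each node $V$ has an intrinsic random variable $W(V)$. The intrinsic variables and the external input $M$ are mutually independent.

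- An *input node* $V\in\mathcal V_{\rm ip}\subseteq\mathcal V_0$ computes its outgoing transmissions from $M$ and $W(V)$. The other nodes at time $0$ use $W(V)$ alone.
- A later node $V$ computes from its incoming transmissions and $W(V)$.
- The *stimulus* $S$ is a function of $M$. The *response* $R$ is computed by an output node $V_{\rm op}\in\mathcal V_T$.

**Definition 2 (Information flow [1]).** For a random variable $Z$, an edge $E\in\mathcal E_t$ has *$Z$-information flow* if its volume
$$\operatorname{vol}_Z(E)=\max_{\mathcal E'\subseteq\mathcal E_t\setminus\{E\}}I\big(Z;X(E)\mid X(\mathcal E')\big)$$
is positive. A *$Z$-information path* is a path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$ all of whose edges have $Z$-information flow.

**Remarks.** The basic setting of [1] is $S=M$. Sub-messages appear in its Section 5.6, and output messages in its Section 6.4. Since $R$ may be a second sub-message recovered at the output, our results also cover two dependent input messages.

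The *maximal correlation* $\rho$ is the supremum of $\mathbb E[f(S)g(R)]$ over functions with mean zero and variance one.

## 3 Defining Shared Information Paths

### 3.1 An intuitive property

**Definition 3 (Shared path).** A *shared path* is a path that is both an $S$-information path and an $R$-information path.

**Property 1.** If $I(S;R)>0$, then the system has a shared path.

### 3.2 Testing the Property through Counterexamples

One circuit, with two choices of input distribution, refutes Property 1 for every $T\ge2$. Given a random vector $M=(D,G_0,\dots,G_{T-1})$, put
$$S=\sum_t G_t+D,\qquad R=\sum_tG_t-D,$$
$$a_t=G_t+D,\qquad b_t=G_t-D,\qquad Y_t=\sum_{u<t}G_u .$$

There are three nodes. The input nodes $A$ and $C$ keep $M$ on their self-edges. At time $t$, node $A$ sends $a_t$ to $B$, node $C$ sends $b_t$ to $B$, and $B$ keeps $Y_t$ on its self-edge. All other transmissions are constant. Node $B$ updates by $Y_{t+1}=Y_t+(a_t+b_t)/2$, and $B_T$ outputs $R=Y_{T-1}+b_{T-1}$.

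Suppose that, for all $t$,
$$\begin{aligned}&a_t\perp R\ \text{ given any subset of }\{Y_t,b_t\},\\ &b_t\perp S\ \text{ given any subset of }\{Y_t,a_t\}.\end{aligned}\tag{1}$$
Conditioning on an edge that carries $M$ makes every variable constant. Hence no edge from $A$ to $B$ has $R$-information flow, and no edge from $C$ to $B$ has $S$-information flow. Every path from the inputs to $B_T$ uses one of these edges, so no path is shared.

**Counterexample 1.** Let the coordinates of $M$ be independent standard Gaussians. Then $a_t$ is uncorrelated with $R$, $Y_t$ and $b_t$, while $b_t$ is uncorrelated with $S$, $Y_t$ and $a_t$. So (1) holds, although $S$ and $R$ have correlation $(T-1)/(T+1)$.

Here the external input can be reduced to $S$ alone. Let $A_0$ draw $(a_0,G_1,\dots,G_{T-1})$ conditionally on its sum $S$, and let $C_0$ draw $b_0$ independently. Both send their draws to $A_1$ and $C_1$, which can then reconstruct $M$. Each new transmission either determines $(S,a_0)$ or equals $b_0$, so the same verification applies. $\square$

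**Counterexample 2.** Let $M$ be uniform on the $2(T+1)$ signed coordinate vectors. Then $S$ and $R$ are fair signs. They differ exactly when $D\ne0$, which has probability $1/(T+1)$.

We check the first line of (1). If $b_t=0$ then $a_t=0$, and otherwise $R=b_t$. This settles the conditioning sets that contain $b_t$. If $Y_t\ne0$ then $a_t=0$. Finally, whether or not we condition on $Y_t=0$, the sign $R$ is fair given each value of $a_t$. For $a_t=0$ this follows from the symmetry $M\mapsto-M$. For $a_t\neq0$ it holds because the nonzero coordinate is equally likely to be $G_t$ or $D$. The second line of (1) follows from the symmetry $D\mapsto-D$. $\square$

## 4 Properties of Stimulus and Response Flows

### 4.1 The Output Side of a Cut

A *sink set* is a set of nodes $\mathcal U$ that contains $V_{\rm op}$ and no input node. Its *cut edges* are the edges entering it from outside. Suppose a set of edges contains no path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$. Then $V_{\rm op}$, together with the nodes that reach it through those edges, is a sink set with no cut edge in the given set.

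Write $\mathcal U_t=\mathcal U\cap\mathcal V_t$, and let $\mathcal K_t$ be the cut edges in $\mathcal E_t$. For $0\le t<T$, let $\mathcal F_t$ be the $\sigma$-field generated by all transmissions leaving $\mathcal U_t$, and set
$$\mathcal G_t=\sigma\big(\mathcal F_t,\ X(\mathcal K_t),\ W(\mathcal U_{t+1})\big).$$
The definitions give three facts.

- **(F1)** $\mathcal F_0$ is independent of $M$.
- **(F2)** $\mathcal F_{t+1}\subseteq\mathcal G_t$ for $t\le T-2$, and $R$ is $\mathcal G_{T-1}$-measurable.
- **(F3)** Build $\mathcal G_t$ from $\mathcal F_t$ by adjoining the cut edges one at a time, and then $W(\mathcal U_{t+1})$. An edge with no $Z$-information flow leaves the conditional law of $Z$ unchanged. The final step leaves the conditional law of $S$ unchanged.

The claim about edges holds because everything conditioned on at that point is a transmission at time $t$. The last claim holds because $W(\mathcal U_{t+1})$ is independent of $(S,X(\mathcal E_t))$.

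### 4.2 The Existence of Separate Paths

A footnote in [1, Section 6.4] explains why the path theorem cannot simply be reversed for output messages. The following version does hold.

**Proposition 1.** If $I(S;R)>0$, there is an $S$-information path and there is an $R$-information path.

*Proof.* The first claim is essentially [1, Theorem 7]. If it failed, there would be a sink set whose cut edges have no $S$-information flow. By (F1)–(F3) and induction, $S$ would be independent of every $\mathcal G_t$, and hence of $R$.

Now suppose there is no $R$-information path. Take a sink set whose cut edges have no $R$-information flow, and a bounded $g=g(R)$. Let $\mathcal H_t$ be generated by $M$ and all intrinsic variables up to time $t$. We show by backward induction that $\mathbb E[g\mid\mathcal H_t]$ is $\mathcal F_t$-measurable for $t<T$.

By (F2), and the induction hypothesis when $t<T-1$, the variable $\mathbb E[g\mid\mathcal H_{t+1}]$ is $\mathcal G_t$-measurable. Since $W(\mathcal U_{t+1})$ is independent of $\mathcal H_t$, averaging over it shows that $\mathbb E[g\mid\mathcal H_t]$ is measurable with respect to $\sigma(\mathcal F_t,X(\mathcal K_t))\subseteq\mathcal H_t$. Therefore
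$$\mathbb E[g\mid\mathcal H_t]=\mathbb E[g\mid\mathcal F_t,X(\mathcal K_t)]=\mathbb E[g\mid\mathcal F_t],$$
where the second equality uses (F3). At $t=0$, fact (F1) gives $\mathbb E[g\mid M]=\mathbb Eg$. So $R$ is independent of $M$, a contradiction. $\square$

### 4.3 The Existence of Shared Paths

**Theorem 2.** Suppose a $T$-step system has no shared path. Let $f=f(S)$ and $g=g(R)$ be square-integrable.

**(a)** $\operatorname{Var}(f+g)\le T\operatorname{Var}(f-g)$. In particular, $\rho\le(T-1)/(T+1)$.

**(b)** If $f$ and $g$ take values in $[0,1]$, then $\mathbb E[fg]\ge(\mathbb Ef\;\mathbb Eg)^{2^{T-1}}$.

**(c)** If $S$ takes finitely many values, then $I(S;R)\le(T-1)H(S\mid R)$.

None of these bounds depends on the number of nodes. Both counterexamples attain equality in (a), and Appendix C shows that the exponent in (b) cannot be lowered.

*Proof outline.* The output side of the cut alternately learns, passing from $\mathcal F_t$ to $\mathcal G_t$, and forgets, passing from $\mathcal G_t$ to $\mathcal F_{t+1}$. For each part we find a quantity that cannot progress toward its final value during learning. We then bound its progress during each of the $T-1$ acts of forgetting.

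Call an inclusion $\mathcal F\subseteq\mathcal G$ *one-sided* if it leaves the conditional law of $S$ unchanged, or that of $R$. Define
$$c(\mathcal F)=\mathbb E\big[\,\mathbb E[f\mid\mathcal F]\ \mathbb E[g\mid\mathcal F]\,\big].$$

**Lemma 3.** If $\mathcal F\subseteq\mathcal G$ is one-sided, then $c(\mathcal G)=c(\mathcal F)$ and $I(S;R\mid\mathcal G)\ge I(S;R\mid\mathcal F)$. For any inclusion $\mathcal F\subseteq\mathcal G$, under the respective assumptions on $f$, $g$ and $S$ in (a), (b) and (c),
$$c(\mathcal F)\le c(\mathcal G)+\tfrac14\operatorname{Var}(f-g),\tag{2}$$
$$c(\mathcal F)\ge c(\mathcal G)^2,\tag{3}$$
$$I(S;R\mid\mathcal F)\ge I(S;R\mid\mathcal G)-H(S\mid R).\tag{4}$$

*Proof.* Write $\Delta f=\mathbb E[f\mid\mathcal G]-\mathbb E[f\mid\mathcal F]$, and define $\Delta g$ likewise. By orthogonality,
$$c(\mathcal G)-c(\mathcal F)=\mathbb E[\Delta f\,\Delta g].\tag{5}$$
For a one-sided inclusion, one of the two factors vanishes. If, say, $I(S;\mathcal G\mid\mathcal F)=0$, then also $I(S;R\mid\mathcal G)=I(S;R,\mathcal G\mid\mathcal F)\ge I(S;R\mid\mathcal F)$. The other case is symmetric.

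Inequality (2) follows from (5), since $-\Delta f\,\Delta g\le\frac14(\Delta f-\Delta g)^2$ and $\mathbb E(\Delta f-\Delta g)^2\le\operatorname{Var}(f-g)$.

For (3), let $\bar f=\mathbb E[f\mid\mathcal F]$ and $\bar g=\mathbb E[g\mid\mathcal F]$. The conditional expectation of $\mathbb E[f\mid\mathcal G]\,\mathbb E[g\mid\mathcal G]$ given $\mathcal F$ is at most $\min(\bar f,\bar g)\le(\bar f\bar g)^{1/2}$. Jensen's inequality gives $c(\mathcal G)\le c(\mathcal F)^{1/2}$.

Finally, $I(S;R\mid\mathcal G)\le H(S\mid\mathcal F)\le I(S;R\mid\mathcal F)+H(S\mid R)$, which is (4). $\square$

*Proof of Theorem 2.* Take a sink set each of whose cut edges lacks at least one of the two flows. By (F3), $\mathcal G_t$ arises from $\mathcal F_t$ through one-sided inclusions. By (F1), the inclusion of the trivial $\sigma$-field in $\mathcal F_0$ is one-sided as well. Together with (F2), this gives
$$c(\mathcal F_0)=\mathbb Ef\;\mathbb Eg,\qquad c(\mathcal G_t)=c(\mathcal F_t),\qquad c(\mathcal G_{T-1})=\mathbb E[fg].$$

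Applying (2) to the $T-1$ inclusions $\mathcal F_{t+1}\subseteq\mathcal G_t$ yields
$$4\operatorname{Cov}(f,g)\le(T-1)\operatorname{Var}(f-g).$$
The left side equals $\operatorname{Var}(f+g)-\operatorname{Var}(f-g)$, which proves (a). Applying (3) to the same inclusions proves (b).

For (c), the conditional mutual information starts at $I(S;R)$ and ends at $I(S;R\mid\mathcal G_{T-1})=0$. It can fall only at those $T-1$ inclusions, and by (4) it falls by at most $H(S\mid R)$ at each. $\square$

### 4.4 The Volume of a Shared Path

**Corollary 4.** Let $S$ be a fair sign, let $R\in\{\pm1\}$, and suppose $\varepsilon=\Pr[R\ne S]<1/(T+1)$. Then some path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$ satisfies, on every edge,
$$\sqrt{\operatorname{vol}_S(E)\operatorname{vol}_R(E)}\ \ge\ \frac{1-(T+1)\varepsilon}{2|\mathcal E|}.$$

*Proof.* Otherwise, take a sink set all of whose cut edges violate the bound, and let $f=S$ and $g=R$. When a cut edge $E$ is adjoined, Pinsker's inequality gives $\mathbb E(\Delta f)^2\le2\operatorname{vol}_S(E)$ and $\mathbb E(\Delta g)^2\le2\operatorname{vol}_R(E)$. By (5) and Cauchy–Schwarz, the cut edges together raise $c$ by less than $1-(T+1)\varepsilon$. Each act of forgetting raises it by at most $\frac14\operatorname{Var}(S-R)\le\varepsilon$. The total rise is thus less than $1-2\varepsilon$. But $c$ goes from $0$ to $\mathbb E[SR]=1-2\varepsilon$. $\square$

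## 5 Separating the Two Flows

### 5.1 The Separation Time

**Definition 4.** The *separation time* $\tau(P)$ of a joint law $P$ is the least $T\geq1$ for which some $T$-step system has $(S,R)\sim P$ and no shared path. It is infinite if there is no such $T$.

For a bivariate Gaussian or a pair of fair signs, with correlation $\rho\in[0,1)$, we already have
$$\tau=\left\lceil\frac{1+\rho}{1-\rho}\right\rceil .$$
The lower bound is Theorem 2(a). For the upper bound, add independent noise at the output of the appropriate counterexample. This cannot create response flow on an edge that had none.

A similar formula holds for every finite law. We view such a law as a table, with rows indexed by $S$ and columns by $R$.

**Theorem 5.** Let $P$ be a finite probability table with at least two rows and two columns, and with positive marginals. Let $p$ be its smallest entry. If $p=0$, then $\tau(P)=\infty$. If $p>0$, then
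$$\frac{1+\rho}{1-\rho}\le\tau(P)\le c_0\,\frac{\ln^6(1/p)}{1-\rho},$$
where $c_0$ is an absolute constant.

At least one logarithm is necessary. Mix the uniform law on the edges of a regular, constant-degree bipartite expander on $n+n$ vertices with the uniform table, giving the latter weight $1/n$. Then $\rho$ is bounded away from $1$, $p=n^{-3}$, and $H(S\mid R)=O(1)$. Theorem 2(c) gives $\tau=\Omega(\ln(1/p))$.

*Proof outline.* A receiving node holds a long list of candidates for $(S,R)$ and repeatedly halves it. To merge two candidates, it joins them by a weighted path in the table and follows a random walk that eventually stops at the true cell. The weight on the path is supplied by trials whose outcome the receiver already knows and chooses to forget. Each pass enlarges the supply of known trials by a constant factor.

### 5.2 Relays

**Definition 5 (Relay).** A *relay of length $T$* for a law $P$ consists of $(S,R)\sim P$, signals $a_t,b_t$ for $0\le t<T$, and memories $Y_0,\dots,Y_T$. We require that $Y_0$ is constant, that $Y_{t+1}$ is a function of $(Y_t,a_t,b_t)$, that $Y_T$ determines $(S,R)$, and that
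$$\begin{aligned}&a_t\perp R\mid Y_t,&&a_t\perp R\mid(Y_t,b_t),\\&b_t\perp S\mid Y_t,&&b_t\perp S\mid(Y_t,a_t).\end{aligned}\tag{6}$$

**Lemma 6.** If $P$ has a relay of length $T$, then $\tau(P)\le T$.

*Proof.* Use the three nodes of Section 3.2, with one-time pads. Encode the signals in $[0,1)$. For $t\ge1$, take independent uniform keys $k_t,k_t'$, independent of the relay. Let $M$ consist of all relay variables and keys, and let $A$ and $C$ keep it on their self-edges.

At time $0$, node $A$ sends $a_0$ and all the keys to $B$, and $C$ sends $b_0$. Later they send $a_t+k_t$ and $b_t+k_t'$ modulo $1$. For $t\ge1$, the self-edge of $B$ carries $Y_t$ and the keys. Thus $B_T$ can output $R$.

Consider an edge from $A$ to $B$. Conditioning on $M$ makes its transmission constant, so consider only conditioning sets with no edge carrying $M$. If $t\ge1$ and the set omits the self-edge of $B$, the pad makes the transmission independent of $R$ and the conditioning variables. In every other case the keys can be dropped by independence, and (6) applies. So the edge has no $R$-information flow. Likewise, edges from $C$ to $B$ have no $S$-information flow. $\square$

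Condition (6) involves only one time step, so relays can be assembled in pieces. We describe a memory value $z$ by the table $\Pr[Y_t=z,\ (S,R)=\cdot\,]$, and compare tables entrywise. A trial is *known* if the memory records $(S,R)$. We use four operations.

**Branching.** Different memory values may be handled by different procedures, provided the memory retains a label saying which one is running. The variables of each procedure are drawn from their conditional law given $(S,R)$ and the label. Idle branches receive constant signals.

**Pooling.** Memory updates may be randomized, since an independent uniform variable can be appended to $a_t$. In particular, a known trial may overwrite its memory with a value $z$, with a probability depending on $(S,R)$. We can therefore add nonnegative tables to the memory values, as long as their sum is at most the table of known trials. This is part of the preceding update and takes no extra step.

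**Revealing.** Suppose a table is proportional to $(1-\epsilon)Q+\epsilon\,\mu_Q\otimes\nu_Q$, where the probability table $Q$ has marginals $\mu_Q,\nu_Q$. Send $(a,b)=(S,R)$ on the second component, and a pair of blank symbols on the first. Given any value of $a$, the law of $R$ is $\nu_Q$. Given $b$, either $a$ or $R$ is constant. The same holds with the roles exchanged, so (6) is satisfied, and the second component becomes known in one step. Taking $\epsilon=1$ resolves any table of rank one.

**Running in parallel.** Suppose a table is proportional to $\frac1k\sum_{i=1}^kQ_i$, and each $Q_i$ has a relay of length $n$. Represent $(S,R)$ as $(S_J,R_J)$, where the pairs $(S_i,R_i)\sim Q_i$ and the uniform index $J$ are independent. Run all $k$ relays independently. Condition (6) holds for the vectors $(S_i)_i$ and $(R_i)_i$, and hence for $(S_J,R_J)$. After $n$ steps the memory holds the $k$ pairs, and $(S,R)$ is a uniformly chosen one of them.

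### 5.3 Merging Two Candidates

Regard the nonzero cells of a table $Q$ as edges between rows and columns. Call $Q$ *connected* if these edges form a connected graph, and let $h(Q)=\sum_{y:\,Q(y)>0}1/Q(y)$.

**Lemma 7.** Let $Q$ be a connected probability table, let $h=h(Q)$, and let $0<\epsilon\le\frac12$. Then $(1-\epsilon)Q+\epsilon\,\mu_Q\otimes\nu_Q$ has a relay of length $O(h\ln(h/\epsilon))$.

The proof is in Appendix A.

Now fix $P$ as in Theorem 5, with $p>0$ and marginals $\mu,\nu$. Since $P\ge p\,\mu\otimes\nu$, and the remainder has marginals proportional to $\mu$ and $\nu$, we have $\rho\le1-p$. Set
$$\ell=\ln(1/p),\qquad m=\lceil\log_2(8/p^2)\rceil,\qquad\delta=\frac1{16m}.$$
Write $\mathbf e_y$ for a unit mass at $y$, and put $\Lambda_{yy'}=\frac12(\mathbf e_y+\mathbf e_{y'})$.

**Lemma 8.** For all cells $y,y'$ there is a random probability table $Q_{yy'}$, taking finitely many values, such that:

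1. $Q_{yy'}\ge(1-2\delta)\Lambda_{yy'}$;
2. if $y,y'$ are drawn independently from $P$, then $\mathbb E[Q_{yy'}-(1-2\delta)\Lambda_{yy'}]\le4\delta P$;
3. every value of $Q_{yy'}$ has a relay of length $n=O(\ell^4/(1-\rho))$.

The proof, which uses Lemma 7, is in Appendix B.

### 5.4 Proof of Theorem 5

If $P(s,r)=0$, the indicators of $\{S=s\}$ and $\{R=r\}$ violate Theorem 2(b) for every $T$. So $\tau(P)=\infty$. If $p>0$, the lower bound is Theorem 2(a), and it remains to construct a relay.

*Initialization.* One revealing step makes the table $p\,\mu\otimes\nu$ known. This is at least $p^2P$, since $\mu(s)\ge P(s,r)$ and $\nu(r)\ge p$. Forget the excess. The known trials now have table $\vartheta P$, with $\vartheta=p^2$. All other trials have a blank memory, with table $(1-\vartheta)P$.

We describe a phase that raises $\vartheta$ by $x=\min(1-\vartheta,\ \vartheta/11)$.

*Forming lists.* Let $\mathbf y$ be a list of $2^m$ independent cells from $P$, with empirical distribution $\widehat P_{\mathbf y}$. Call it *good* if $\widehat P_{\mathbf y}\ge P/2$. There are at most $1/p$ cells, so by Chebyshev's inequality a list fails to be good with probability at most $4/(2^mp^2)\le\frac12$.

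Select blank trials at random, with total table $xP$. Give each an independent list conditioned to be good. The table of the memory value $\mathbf y$ is then at most $4x\Pr[\mathbf y]\,\widehat P_{\mathbf y}$. By pooling, raise it to exactly this value for every list, good or not. This uses $4xP-xP=3xP$ of the known trials.

We now have a group of trials of mass $4x$. On this group, the memory is a list of independent cells from $P$, and $(S,R)$ is a uniformly chosen entry.

*Halving lists.* Suppose the group's list has $2k$ independent entries of law $P'\le2P$, and $(S,R)$ is a uniformly chosen entry. Pair up the entries. Let $\Lambda_i$ be the table of the $i$th pair, and independently draw $Q_i$ for that pair using Lemma 8.

The conditional law of $(S,R)$ is $\frac1k\sum_i\Lambda_i$. By part 1 of the lemma, pooling can change it to $\frac1k\sum_iQ_i$ while multiplying the mass of every memory value by the same factor, $1/(1-2\delta)$. Since $P'\otimes P'\le4P\otimes P$, part 2 shows that this uses at most $16\delta x'P$ of the known trials, where $x'$ is the group's new mass.

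Now run the relays for the $Q_i$ in parallel, and retain only the $k$ resulting cells. The $Q_i$ are independent and identically distributed, so these cells are too. Their common law is
$$\mathbb EQ_i\le P'+16\delta P=P'+P/m .$$
Once again, $(S,R)$ is a uniformly chosen entry.

Starting from $P'=P$, we can therefore halve $m$ times while keeping $P'\le2P$. The group's mass never exceeds $4x(1-2\delta)^{-m}\le8x$, so the halvings use at most $8xP$ of the known trials. The total demand in the phase is at most $11xP\le\vartheta P$, which is available.

*Conclusion.* After $m$ halvings the list has one entry, so the whole group is known. The blank table is now $(1-\vartheta-x)P$, and all other trials are known. Each phase multiplies $\vartheta$ by $12/11$ or brings it to $1$, so $O(\ell)$ phases suffice. The relay has length $1+O(\ell)\,mn=O(\ell^6/(1-\rho))$, and Lemma 6 completes the proof. $\square$

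## 6 Discussion

### 6.1 Neuroscientific Concerns

The criteria of Theorem 2 involve only the behavior and the number of steps. If they force a shared path and none is found, then the flow estimates or the model's assumptions are at fault. An unrecorded node is one possible cause. The criteria are most useful for shallow models: with three steps and two equally likely stimuli, accuracy above $75\%$ suffices. The criterion of a zero entry is mainly structural, since finitely many trials cannot confirm a zero.

Our counterexamples rely on exact independences, and we do not offer them as models of neural circuits. Still, conditional mutual information is continuous on finite alphabets. A small perturbation of Counterexample 2 therefore gives the missing flows only small volumes.

Counterexample 2 and Theorem 5 let the external input contain variables besides $S$. One extra step removes this, since an input node can draw $M$ given $S$ and send it to $A$ and $C$.

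### 6.2 Future Directions for Theoretical Development

The best power of the logarithm in Theorem 5 lies between $1$ and $6$, and we have not determined it. It would also be useful to know which restrictions on node computations, such as noise on every edge, give a threshold that does not depend on $T$.

## Appendix A: Proof of Lemma 7

Delete the zero rows and columns. In this appendix, write $\mu,\nu$ for the marginals of $Q$. Their entries are at least $1/h$. One revealing step makes $\epsilon\,\mu\otimes\nu$ known. We work on the remaining trials, whose conditional law is $Q$.

*A walk.* Start at a row drawn from $\mu$, and move alternately to columns and rows using the conditional laws of $Q$. At even times this is a reversible, positive semidefinite chain $\mathsf K$ on the rows, with stationary law $\mu$. Let $\phi_k$ be an orthonormal eigenbasis of the mean-zero functions in $L^2(\mu)$, with eigenvalues $\lambda_k\ge0$.

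Let $f$ have mean zero, and put $g(R)=\mathbb E[f(S)\mid R]$. Connectedness and Cauchy–Schwarz give
$$\max_sf(s)^2\le\Big(\sum_{Q(s,r)>0}|f(s)-g(r)|\Big)^2\le h\,\mathbb E(f-g)^2=h\,\langle f,(I-\mathsf K)f\rangle_\mu .$$
Apply this first to $\phi_k$, and then, for fixed $s$, to $\sum_k\phi_k(s)\phi_k/(1-\lambda_k)$. We obtain
$$1-\lambda_k\ge\frac1h,\qquad\sum_k\frac{\phi_k(s)^2}{1-\lambda_k}\le h.\tag{7}$$

*Stopping at a common rate.* Let $\kappa=1/(2h)$ and $\alpha_j=\kappa(1-\kappa)^j$. We claim that, for every row $s$, the stationary chain has a randomized stopping time $\sigma$ at which it is at $s$, with $\Pr[\sigma=j]=\alpha_j$ for all $j\ge0$.

Suppose this has been arranged before time $j$. By the Markov property, the probability of being at $s$ at time $j$ without having stopped earlier is $\mu(s)-\sum_{i<j}\alpha_i\mathsf K^{j-i}(s,s)$. We need this to be at least $\alpha_j$. Using $\mathsf K^u(s,s)=\mu(s)\big(1+\sum_k\lambda_k^u\phi_k(s)^2\big)$, we find
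$$\sum_{i\le j}\alpha_i\frac{\mathsf K^{j-i}(s,s)}{\mu(s)}\le1-(1-\kappa)^{j+1}+(1-\kappa)^{j+1}\sum_k\frac{\kappa\,\phi_k(s)^2}{1-\lambda_k-\kappa}\le1 .$$
The last step uses (7), which gives $1-\lambda_k-\kappa\ge(1-\lambda_k)/2$. This proves the claim.

*The relay.* Given $(S,R)$, run the walk with fresh randomness and the stopping rule for the row $S$. Once stopped, let it alternate between $S$ and $R$. The memory holds only the current position $Z$. The law of $\sigma$ is the same for every target, so $\sigma$ is independent of $(S,R)$.

Consider a move from a row, and condition on $S$, on $Z$, and on whether the walk has stopped. If it has not, the next position has law $Q(\cdot\mid Z)$. If it has, then $Z=S$ and the next position is $R$, which again has law $Q(\cdot\mid Z)$. So the next position is independent of $S$ given $Z$. We send it as $b_t$, with $a_t$ constant. Symmetrically, a move from a column is independent of $R$ given $Z$, and we send it as $a_t$. Hence (6) holds.

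*Finishing exactly.* Let $\beta=\epsilon/(3h^2)$. After an even number $O(h\ln(h/\epsilon))$ of moves, the probability $\eta$ of not having stopped is at most $\beta^2/(2h)$. The table $Q_z$ of a memory value $z$ then satisfies, entrywise,
$$Q_z^*\le Q_z\le Q_z^*+\eta,\qquad\text{where }Q_z^*=(1-\eta)\mu(z)\,\mathbf e_z\otimes Q(\cdot\mid z).$$
Consider the rank-one table
$$\Pi_z=(1-\eta)\mu(z)\,(\mathbf e_z+\beta\mathbf 1)\otimes\big(Q(\cdot\mid z)+\beta\mathbf 1\big).$$
Every entry of $\Pi_z-Q_z^*$ lies between $\beta^2/(2h)$ and $3\beta\mu(z)$. Therefore $\Pi_z\ge Q_z$, and
$$\sum_z(\Pi_z-Q_z)\le3\beta=\epsilon/h^2\le\epsilon\,\mu\otimes\nu .$$
The known trials thus suffice to make every remaining table rank one by pooling. A final revealing step resolves them all. $\square$

## Appendix B: Proof of Lemma 8

*A flow from one cell.* Fix a cell $y$ in row $s$, and let $q_0=\mathbf e_y$. Obtain $q_{t+1}$ from $q_t$ by resampling one coordinate from its conditional law under $P$. Resample the row when $t$ is even, and the column when $t$ is odd.

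The density $q_{t+1}/P$ is the conditional expectation of $q_t/P$ given the retained coordinate. By the definition of $\rho$, it follows that $\|q_t/P-1\|_{L^2(P)}\le\rho^{t-1}p^{-1/2}$ for $t\ge1$. Hence
$$|q_t-P|\le\rho^{t-1}P/p.\tag{8}$$
The chain rule gives $\mathrm{KL}(q_t\|P)=\mathrm{KL}(q_t\|q_{t+1})+\mathrm{KL}(q_{t+1}\|P)$. Also, for any probability tables $q,q'$, summing over cells with $0/0=0$,
$$\sum\frac{(q-q')^2}{q+q'}\le2\sum\big(\sqrt q-\sqrt{q'}\big)^2\le2\,\mathrm{KL}(q\|q').$$
Since $\mathrm{KL}(q_0\|P)\le\ell$, these combine to give
$$\sum_t\sum\frac{(q_t-q_{t+1})^2}{q_t+q_{t+1}}\le2\ell.\tag{9}$$

Let $L=\lceil2\ell/(1-\rho)\rceil$, and define
$$\theta_y=\sum_{j\ge0}(q_{2j}-q_{2j+1}),\qquad K_y=\frac P2+\frac1{4L}\sum_{t<2L}q_t .$$
The column sums of $\theta_y$ vanish, and its row sums telescope to $\mathbf e_s-\mu$. The table $K_y$ has mass one, and its average over $y\sim P$ is $P$.

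By (8) and $1-\rho\ge p$, the terms of $\theta_y$ with $j\ge L$ sum to at most $\rho^{2L-1}P/p^2\le P$ in absolute value. In each cell, apply the inequality $(\sum u_i)^2/\sum v_i\le\sum u_i^2/v_i$. Pair this tail with $P/2$, and pair each earlier term with $(q_{2j}+q_{2j+1})/(4L)$. By (9),
$$\sum\theta_y^2/K_y\le2+8L\ell .$$

*A weighted path.* Let $y'$ lie in row $s'$. Put $\theta=\theta_y-\theta_{y'}$ and $K=K_y+K_{y'}$. The same inequality gives
$$\sum\theta^2/K\le\Xi:=4+16L\ell .$$
Read each entry of $\theta$ as a flow from its row to its column. If $s\ne s'$, this is a unit flow from $s$ to $s'$. Decomposing it into paths and cycles gives a random simple path $\gamma$ from $s$ to $s'$ with $\Pr[e\in\gamma]\le|\theta(e)|$ for every cell $e$. If $s=s'$, let $\gamma$ be empty.

Set $w(e)=K(e)/|\theta(e)|$ on $\gamma$, and $w=0$ elsewhere. Write $|w|$ for its total mass. Then
$$\mathbb Ew\le K,\qquad\mathbb E|w|\le2,\qquad\mathbb E\sum_{e\in\gamma}\frac1{w(e)}\le\Xi .$$
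By Markov's inequality, with probability at least $\frac12$ we have both $|w|\le8$ and $\sum_{e\in\gamma}1/w(e)\le4\Xi$. Condition on this event, so that now $\mathbb Ew\le2K$. The probability table
$$\Gamma=w/8+(1-|w|/8)\,\mathbf e_y$$
then has mean at most $\frac32P$ when $y,y'$ are drawn independently from $P$.

*The required table.* Let $Q=(1-\delta)\Lambda_{yy'}+\delta\Gamma$. Its support is $\gamma\cup\{y,y'\}$, which is connected, and
$$h(Q)\le8+32\,\Xi/\delta=O\big(\ell^3/(1-\rho)\big).$$
Take $\epsilon=p\delta$ and $Q_{yy'}=(1-\epsilon)Q+\epsilon\,\mu_Q\otimes\nu_Q$. Since $(1-\epsilon)(1-\delta)\ge1-2\delta$ and $\epsilon\,\mu_Q\otimes\nu_Q\le\delta P$, we have
$$0\le Q_{yy'}-(1-2\delta)\Lambda_{yy'}\le\delta(\Lambda_{yy'}+\Gamma+P).$$
This proves parts 1 and 2. Finally, $1-\rho\ge p$ gives $\ln(h(Q)/\epsilon)=O(\ell)$, so Lemma 7 proves part 3. $\square$

## Appendix C: On the Exponent in Theorem 2(b)

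The construction keeps the trials on which two bits agree, as in advantage distillation [15]. Fix $\pi_0\in(0,\frac12)$, and define
$$\pi_{t+1}=\frac{\pi_t^2}{\pi_t^2+(1-\pi_t)^2},\qquad w_{T-1}=\frac14,\qquad w_t=\pi_{t+1}w_{t+1}.$$
Let $a,b$ be independent Bernoulli$(\pi_t)$ variables. Independently of them, let $U,U'$ be fair bits with $\Pr[U=U'=1]=w_t$. Let $P_t$ be the law of $(S,R)=(aU,bU')$. Both of its means are $\pi_t/2$, and $\mathbb E[SR]=\pi_t^2w_t$.

The signals $a,b$ satisfy (6), because $a\perp(R,b)$ and $b\perp(S,a)$. Given $(a,b)=(1,0)$ or $(0,1)$, one of $S,R$ is constant. The table then has rank one and is revealed in the next step.

If $a=b$, the memory retains only that fact. For $t<T-1$, the conditional law then has means $\pi_{t+1}/2$ and $\mathbb E[SR]=\pi_{t+1}w_t=\pi_{t+1}^2w_{t+1}$, so it equals $P_{t+1}$. Since $P_{T-1}$ has rank one, $P_0$ has a relay of length $T$. The proof of Lemma 6 turns this relay into a $T$-step system with no shared path.

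As $\pi_0\to0$, we have $\pi_t\sim\pi_0^{2^t}$. Under $P_0$, therefore,
$$\mathbb E[SR]=\tfrac14\pi_0^2\pi_1\cdots\pi_{T-1}\sim\tfrac14\pi_0^{2^T},\qquad\mathbb ES\;\mathbb ER=\tfrac14\pi_0^2 .$$
So Theorem 2(b) fails for every exponent smaller than $2^{T-1}$. $\square$
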